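\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hth}{{\widehat\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Long-Horizon Mean-Variance Portfolio Selection with Bankruptcy
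Prohibition, Convex Constraints and Stochastic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Xu showed that, with deterministic coefficients, the mean-variance
problem with bankruptcy prohibition and a cone constraint is equivalent to a
problem without portfolio constraints whose market price of risk does not
depend on wealth. They left open random coefficients and constraints that are
not cones. We treat both at long horizons $T$. The coefficients are driven by
a nondegenerate reflected diffusion in a bounded domain, and discounted
positions lie in a closed convex set that is conic or smoothly defined near
the origin. For a fixed discounted target, we find the logarithm of the
minimal variance up to $O(\log T)$. To this accuracy the market is equivalent
to the unconstrained market with minimal entropy rate, after an explicit
reduction of initial wealth determined by the curvature of the constraint. If
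stocks and factors are imperfectly correlated, we also prove a turnpike
theorem on bounded time intervals: $\sqrt T$ times the efficient portfolio
converges to an explicit multiple of one fund, and the investor's shadow
state price density has a limit independent of wealth and target. Under the
same condition, exact equivalence fails for cones at all large horizons
unless the maximal Sharpe ratio is constant.\\[10pt]
\noindent\textit{Keywords:} mean-variance portfolio selection, bankruptcy
prohibition, convex constraints, random coefficients, efficient frontier,
minimal entropy, turnpike
\end{abstract}

\section{Introduction}

The mean-variance model of Markowitz \cite{Mar} has been studied in
continuous time under many trading restrictions. Zhou and Li \cite{ZL} solved
the unconstrained problem, and Li, Zhou and Lim \cite{LZL} excluded short
sales. Hu and Zhou \cite{HZ} and Czichowsky and Schweizer \cite{CS} treated
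cone constraints with random coefficients. Huang, Shao and Zhang \cite{HSZ}
recently analyzed the resulting Riccati equations for reflected factors. In
these works the value function is piecewise quadratic in wealth. That
structure is lost when wealth must stay nonnegative. Bielecki, Jin, Pliska
and Zhou \cite{BJPZ} solved the problem with bankruptcy prohibition in a
complete market. With constraints on both wealth and portfolio, convex
duality gives optimality relations (see Zhu \cite{Zhu}), but it leaves the
dual optimizer to be found.

Li and Xu \cite{LX} found this optimizer for deterministic coefficients and
cone constraints. One projects the market price of risk onto the cone and
applies \cite{BJPZ} in the resulting unconstrained market. The same
fictitious market serves every investor, whatever the wealth and target.
Their paper ends with two open directions: random coefficients, and convex
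constraints that are not cones.

We show that their equivalence extends in both directions at long horizons.
We take the coefficients to be functions of a nondegenerate reflected
diffusion in a bounded domain, and we measure all amounts in units of the
bond. Near the origin, the constraint set is either a cone or is defined by
smooth convex inequalities with independent gradients. Our first result
(Theorem \ref{thm:frontier}) is that the minimal variance for initial wealth
$x_0$ and mean $d>x_0$ satisfies
\begin{equation}\label{eq:intro}
\log V_T(x_0,d)=-hT-\sqrt{vT}\;
\Phi^{-1}\!\Big(\frac{e^{ax_0}-1}{e^{ad}-1}\Big)+O(\log T).
\end{equation}
Here $\Phi$ is the normal distribution function, and the fraction means
$x_0/d$ if $a=0$. The three constants come from one elliptic equation that
involves neither wealth nor time. The constant $h$ is the minimal entropy
rate of a supermartingale measure, and $v$ is the variance rate of the
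corresponding log-density. The constant $a\ge0$ is an average curvature of
the constraint at the origin. It vanishes for cones and polyhedra. The
formula is unchanged if borrowing is also prohibited.

It follows that, to the accuracy of \eqref{eq:intro}, the constrained market
is equivalent to an unconstrained one (Theorem \ref{thm:equiv}). Random
coefficients replace the projected price of risk by the minimal entropy price
of risk, and curvature lowers the initial wealth.

Our other results assume that stocks and factors are imperfectly correlated.
Then the projected price of risk gives the wrong exponent unless the maximal
Sharpe ratio is constant. When it does, a cone-constrained market has no
exactly equivalent complete market at any large horizon (Corollary
\ref{cor:exact}). The asymptotic equivalence, however, extends to the
efficient portfolio itself. Theorem \ref{thm:turnpike} identifies its
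rescaled limit and shows that the investor's shadow prices become independent
of wealth and target.

Several earlier ideas enter. For constant coefficients and cones,
\eqref{eq:intro} can be read off from the formulas of \cite{BJPZ,LX}. Its
shape is that of Strassen's refinement of Stein's lemma \cite{Str} and of
Browne's solution of the goal-reaching problem \cite{Bro}. Exponential rates
for shortfall probabilities in factor models were obtained by Hata, Nagai and
Sheu \cite{HNS}. The link between minimal entropy and exponential utility is
developed in \cite{Fri,DGR}, and Liang and Zariphopoulou \cite{LZ} study
ergodic equations for constrained exponential utility. The turnpike theorems
of Guasoni, Kardaras, Robertson and Xing \cite{GKRX} concern utilities that
behave like a power at large wealth. Here optimal wealth is bounded, and the
exponential investor appears although the loss is quadratic. Our proofs use
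perturbed test functions in the sense of Evans \cite{Eva}, auxiliary markets
as in Cvitani\'c and Karatzas \cite{CK}, and the reflection coupling of
Lindvall and Rogers \cite{LR}. To our knowledge, the expansion for random
coefficients, the curvature correction and the turnpike theorem are new.

Section 2 formulates the problem, and Section 3 constructs the fictitious
market. Section 4 treats the efficient frontier and Section 5 the efficient
portfolio. Section 6 works out two special models, and Section 7 concludes.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}

Let $W$ be an $n$-dimensional Brownian motion under $\PP$, with its augmented
filtration. We write $^\top$ for transposition, $\Proj$ for Euclidean
projection onto a closed convex set, $\cE$ for the stochastic exponential,
and $\osc$ for maximum minus minimum. The letter $C$ denotes a positive
constant that may change from line to line and never depends on $T$.

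\subsection{Problem Formulation}

Let $\cO\subset\R^k$ be a bounded smooth convex domain with inward normal
$\mathbf n$. The factor is the normally reflected diffusion \cite{LS}
\begin{equation}\label{eq:Y}
\dd Y=b(Y)\dd t+\alpha(Y)\dd W+\mathbf n(Y)\dd\ell,\qquad
Y(0)=y_0\in\overline\cO,
\end{equation}
where $\ell$ is the boundary local time. The functions $b,\alpha$ are smooth
on $\overline\cO$, and $\alpha\alpha^\top$ is positive definite there. We
allow $k=0$, which means constant coefficients.

There are a bond with deterministic interest rate and $m$ stocks. The stocks
have excess returns $B(Y)\in\R^m$ and volatility $\sigma(Y)\in\R^{m\times n}$.
The functions $B,\sigma$ are H\"older continuous on $\overline\cO$, and
$\sigma\sigma^\top$ is positive definite there. Put
$\theta=\sigma^\top(\sigma\sigma^\top)^{-1}B$. Wealth, positions, targets and
constraints are all expressed in units of the bond. A portfolio $\pi$, the
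vector of amounts held in the stocks, generates the wealth
\begin{equation}\label{eq:X}
\dd X=p\cdot(\theta(Y)\dd t+\dd W),\qquad p=\sigma(Y)^\top\pi,\qquad X(0)=x_0>0.
\end{equation}

Let $K\subset\R^m$ be closed and convex with $0\in K$. A progressively
measurable portfolio is \emph{admissible} if $\E\int_0^T|\pi|^2\dd t<\infty$,
$\pi(t)\in K$ and $X(t)\ge0$ for all $t$. The mean-variance problem is
\begin{equation}\label{eq:MV}
V_T(x_0,d)=\inf\big\{\Var(X(T)):\ \pi\text{ admissible},\ \E[X(T)]=d\big\}.
\end{equation}
Since $\theta$ is bounded, the usual $L^2$ estimate for linear backward
equations shows that admissible terminal wealths form a closed convex subset
of $L^2$, and that each determines its portfolio. Hence \eqref{eq:MV} has a
unique solution whenever it is feasible. For $d>x_0$ we call it the
\emph{efficient portfolio}.

Let $\cC$ be the closure of $\bigcup_{\lambda>0}\lambda K$, the tangent cone
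of $K$ at the origin. Write $K(y)=\sigma(y)^\top K$ and
$\cC(y)=\sigma(y)^\top\cC$. The next two assumptions are in force throughout.

\begin{assmp}\label{as:1}
$\pi\cdot B(y)>0$ for some $\pi\in K$ and $y\in\overline\cO$.
\end{assmp}

\begin{assmp}\label{as:2}
In a neighborhood of the origin, either
\begin{itemize}
\item[(a)] $K$ coincides with $\cC$; or
\item[(b)] $K=\bigcap_i\{g_i\le0\}$ for finitely many convex $C^3$ functions
with $g_i(0)=0$ and linearly independent gradients $\nabla g_i(0)$.
\end{itemize}
\end{assmp}

Without Assumption \ref{as:1}, no $d>x_0$ is feasible. Case (a) covers all
closed convex cones, all polyhedra, and their intersections with closed
convex neighborhoods of the origin. Case (b) covers, for example, a rule that
a position must earn a given multiple of its variance in a reference model.
The following imperfect correlation condition is used only where stated.

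\begin{assmp}\label{as:3}
For each $y\in\overline\cO$, the $m+k$ rows of $\sigma(y)$ and $\alpha(y)$
are linearly independent.
\end{assmp}

We use two groups of standard facts. First, for a target $c>0$ let
\begin{equation}\label{eq:J}
J(t,x,y)=\inf_{\pi\text{ admissible}}
\E\big[((c-X(T))^+)^2\,\big|\,X(t)=x,\ Y(t)=y\big].
\end{equation}
For $x\le c$, stopping investment at $c$ shows that the positive part may be
dropped, and that the infimum is attained with $0\le X\le c$. The function
$J$ is continuous, and it is convex and nonincreasing in $x$. By dynamic
programming \cite{FS}, $J(t,X(t),Y(t))$ is a submartingale for every
admissible portfolio and a martingale for an optimal one.

Second, for H\"older continuous $\vartheta:\overline\cO\to\R^n$ let
\[
\cL^\vartheta=\tfrac12\tr(\alpha\alpha^\top\nabla^2)
+(b-\alpha\vartheta)\cdot\nabla,\qquad \cL=\cL^0 .
\]
All equations in $y$ carry the homogeneous Neumann condition, so local time
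terms vanish from It\^o's formula. The transition density of $\cL^\vartheta$
at time one lies between two positive constants. There is a unique invariant
probability $\mu^\vartheta$, and it is equivalent to Lebesgue measure. If $g$
is H\"older continuous and $\int g\dd\mu^\vartheta=0$, then
$\cL^\vartheta\chi=g$ has a solution in $C^2(\overline\cO)$, unique up to a
constant. See \cite{GM} and \cite[Section 6.7]{GT}.

\section{An Asymptotically Equivalent Market}

Define
\[
H(y,z)=\max_{p\in\cC(y)}\big\{p\cdot\theta(y)-\tfrac12|p+z|^2\big\}
=\tfrac12\big|\Proj_{\cC(y)}(\theta(y)-z)\big|^2-\tfrac12|z|^2 .
\]
The projection is obtained by minimizing a uniformly convex quadratic over
the fixed cone $\cC$, so it is locally H\"older continuous in $(y,z)$.
Moreover, $H$ is $C^1$ in $z$ and
\begin{equation}\label{eq:Hb}
-\tfrac12|z|^2\le H(y,z)\le\tfrac12|\theta(y)|^2-\theta(y)\cdot z .
\end{equation}

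\begin{lemma}\label{lem:erg}
There are $h\in\R$ and $w\in C^2(\overline\cO)$ such that
\begin{equation}\label{eq:erg}
\cL w+H(y,\alpha^\top\nabla w)=h .
\end{equation}
\end{lemma}

\begin{proof}
We use two results of Amann and Crandall \cite{AC} on semilinear elliptic
problems with at most quadratic growth in the gradient. A solution exists
between an ordered subsolution and supersolution, and its $W^{2,p}$ norms are
bounded in terms of its supremum norm. Thus, for $0<\eps\le1$, the equation
$\eps w_\eps=\cL w_\eps+H(y,\alpha^\top\nabla w_\eps)$ has a solution with
$0\le\eps w_\eps\le\frac12\max|\theta|^2$. It is classical by Schauder theory.

Put $\widetilde w=w_\eps-\min w_\eps$. By \eqref{eq:Hb},
\[
\cL e^{-\widetilde w}\ge-Ce^{-\widetilde w},\qquad
\cL^\theta\widetilde w\ge-C,
\]
uniformly in $\eps$. Run the $\cL$-diffusion for one unit of time from a
minimum point of $\widetilde w$. The first inequality and the upper density
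bound give $1\le C\int e^{-\widetilde w}\dd y$. Hence
$\{\widetilde w\le C\}$ has Lebesgue measure at least $1/C$. Now run the
$\cL^\theta$-diffusion from a maximum point. The second inequality and the
lower density bound give $\max\widetilde w\le C+(1-1/C)\max\widetilde w$.

So $\widetilde w$ is bounded uniformly in $\eps$. The $W^{2,p}$ and Schauder
estimates give a sequence $\eps\to0$ along which $\widetilde w\to w$ in $C^2$
and $\eps w_\eps\to h$.
\end{proof}

Define the H\"older continuous functions
\begin{equation}\label{eq:defs}
z=\alpha^\top\nabla w,\qquad
\bar p=\sigma^\top\bar\pi=\Proj_{\cC(y)}(\theta-z),\qquad
\hth=\bar p+z,\qquad \nu=\hth-\theta,
\end{equation}
and put $\mu=\mu^\hth$ and $v=\int|\bar p|^2\dd\mu$. The function $\hth$ will
be the fictitious price of risk, and $\bar\pi$ the limiting fund. The
properties of projection onto a cone, together with \eqref{eq:erg}, give
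\begin{equation}\label{eq:compl}
p\cdot\nu\ge0\ \text{ for }p\in\cC(y),\qquad \bar p\cdot\nu=0,\qquad
\cL^\hth w+\tfrac12|\hth|^2=h .
\end{equation}

Call a H\"older continuous function $\vartheta$ \emph{dominating} if
$p\cdot\vartheta(y)\ge p\cdot\theta(y)$ for all $y$ and all $p\in\cC(y)$.
Admissible wealth processes are then supermartingales under the measure with
density $\cE(-\int\vartheta(Y)\cdot\dd W)$. The entropy rate of that measure
is $h(\vartheta)=\frac12\int|\vartheta|^2\dd\mu^\vartheta$.

\begin{lemma}\label{lem:entropy}
The function $\hth$ is the unique minimizer of $h(\vartheta)$ among dominating
functions, and $h(\hth)=h$. The objects in \eqref{eq:defs} do not depend on
the choice of $(h,w)$. Moreover, $h>0$ and $v>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:compl}, $\hth$ is dominating and
\[
\cL^\vartheta w+\tfrac12|\vartheta|^2
=h+\tfrac12|\vartheta-\hth|^2+\bar p\cdot(\vartheta-\theta).
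\]
Integration against $\mu^\vartheta$ proves the first claim. The last equation
in \eqref{eq:compl} then determines $w$ up to a constant.

If $h=0$, then $\hth=0$ and $\nu=-\theta$, contrary to Assumption
\ref{as:1}. If $v=0$, then $\bar p=0$ and \eqref{eq:erg} reads
$\cL e^{-w}=-he^{-w}$. Integration against $\mu^0$ gives $h=0$ again.
\end{proof}

Let $\Q$ have density process $Z=\cE(-\int\hth(Y)\cdot\dd W)$. Put
$W^\Q=W+\int\hth(Y)\dd t$ and $M=\int\bar p(Y)\cdot\dd W^\Q$. It\^o's formula
and \eqref{eq:compl} yield
\begin{equation}\label{eq:Z}
\log Z(t)=ht-M(t)-w(Y(t))+w(y_0),\qquad
\dd X=p\cdot(\dd W^\Q-\nu(Y)\dd t).
\end{equation}

We next define the curvature. In case (a) of Assumption \ref{as:2}, let
$\kappa=0$. In case (b) we have
$\cC=\bigcap_i\{\pi:\nabla g_i(0)\cdot\pi\le0\}$. By \eqref{eq:compl} and
Farkas' lemma, $\sigma\nu=-\sum_i\lambda_i\nabla g_i(0)$ with unique H\"older
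continuous $\lambda_i(y)\ge0$, and we let
\[
\kappa(y)=\sum_i\lambda_i(y)\,\bar\pi(y)^\top\nabla^2g_i(0)\,\bar\pi(y)\ge0.
\]
In both cases put
\begin{equation}\label{eq:a}
a=\frac1v\int\kappa\dd\mu .
\end{equation}

\begin{lemma}\label{lem:curv}
There are $C,\eps_0>0$ such that the following hold for all $y$.
\begin{itemize}
\item[(i)] If $\eps>0$ and $\eps q\in K(y)$, then
$q\cdot\nu\ge\frac12\eps\kappa-C\eps|q-\bar p|-C\eps^2$.
\item[(ii)] There is $q^\circ(\eps,y)$, polynomial in $\eps$ and continuous in
$y$, such that for $0<\eps\le\eps_0$,
\[
\eps q^\circ\in K(y),\qquad |q^\circ-\bar p|\le C\eps,\qquad
|q^\circ\cdot\nu-\tfrac12\eps\kappa|\le C\eps^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), use \eqref{eq:compl} and take $q^\circ=\bar p$. Consider case
(b).

(i) Since $q\cdot\nu\ge0$, we may assume that $\eps$ is small and
$|q-\bar p|\le1$. Write $q=\sigma^\top\pi$. Taylor's formula and
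$g_i(\eps\pi)\le0$ give
$-\nabla g_i(0)\cdot\pi\ge\frac12\eps\pi^\top\nabla^2g_i(0)\pi-C\eps^2$.
Multiply by $\lambda_i$ and sum.

(ii) By linear independence, choose a continuous $\pi_1(y)$ and a vector
$\pi_2$ such that, for all $i$,
\[
\nabla g_i(0)\cdot\pi_1=-\tfrac12\bar\pi^\top\nabla^2g_i(0)\bar\pi,\qquad
\nabla g_i(0)\cdot\pi_2=-1 .
\]
Let $\pi=\bar\pi+\eps\pi_1+N\eps^2\pi_2$. For small $\eps\le1/N$ we have
$g_i(\eps\pi)\le(C-N)\eps^3$, with $C$ independent of $N$. Take $N=C$ and
$q^\circ=\sigma^\top\pi$. Then
$q^\circ\cdot\nu=\frac12\eps\kappa+N\eps^2\sum_i\lambda_i$.
\end{proof}

\section{Efficient Frontier}

Fix $d>0$ and define
\[
S(x)=\frac{e^{ax}-1}{e^{ad}-1}\quad\big(S(x)=x/d\text{ if }a=0\big),\qquad
u(x)=\Phi^{-1}(S(x))\quad(0<x<d).
\]
In view of \eqref{eq:Z}, we look for functions $U(t,x,y)$ close to
$\sqrt{v(T-t)}\,u(x)$ for which $e^{M-U}$ is nearly a $\Q$-martingale. We
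first modify the tails of $\Phi$, in order to handle wealth near $0$ and near
$d$.

\subsection{Two Comparison Functions}

Let $A\ge2$ and $\iota=e^{-A^2/2}$. Choose a smooth odd function $\omega$
with
\[
\omega(\zeta)=\zeta\ \text{ for }|\zeta|\le A,\qquad 0\le\omega'\le1,\qquad
|\omega|\le A+1,\qquad|\omega''|\le2 .
\]
Put
\[
G(\zeta)=\int_0^\zeta\omega,\qquad
F(\zeta)=\frac12+\frac1{\sqrt{2\pi}}\int_0^\zeta e^{-G},\qquad
\Lambda=1+|\omega| .
\]
Then $F=\Phi$ on $[-A,A]$, $F''=-\omega F'$ and $G\ge\omega^2/2$. Both
$1-\Phi(A)$ and $F(\infty)-F(A)$ are at most $\Phi'(A)/A\le\iota/2$. Hence
$|F-1|\le\iota/2$ on $[A,\infty]$ and $|F|\le\iota/2$ on $[-\infty,-A]$.

Let $\beta$ be a real parameter with $|\beta|$ large. Its sign selects one of
two changes of variable $x=x(\zeta)$.
\begin{itemize}
\item If $\beta>0$, set $S(x)=F(\zeta)-\iota$ and consider
$0\le x<x(\infty)$. On this range $\zeta>-A$. Also $x(\infty)\le d-\iota/C$.
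\item If $\beta<0$, set $S(x)=F(\zeta)+\iota$ and consider $\zeta\le A$. On
this range $x>0$. Also $x(A)\ge d+\iota/C$.
\end{itemize}
In both cases $\beta(\zeta-\omega)\ge0$ and $0\le S(x)\le2$. So
$S'=aS+S'(0)$ lies between two positive constants. The function
$j=\mathrm dx/\mathrm d\zeta=F'(\zeta)/S'(x)$ satisfies
\[
0<j\le Ce^{-\omega^2/2},\qquad j'=-(\omega+aj)j .
\]
Therefore $j\Lambda$, $j'$ and $j''$ are bounded uniformly in $A$.

By the definitions of $v$ and $a$, we can solve
\[
\cL^\hth\chi_1=\tfrac12(v-|\bar p|^2),\qquad
\cL^\hth\chi_2=\tfrac12(\kappa-a|\bar p|^2).
\]
Let $s=s(t)=\big(v(T-t)+\beta^4(A+2)^2\big)^{-1/2}$, so that
\begin{equation}\label{eq:small}
\beta^2s\Lambda\le\beta^2s(A+2)\le1 .
\end{equation}
Define the following function of $(t,x,y)$:
\begin{equation}\label{eq:U}
U=\frac\zeta s+\beta G(\zeta)+(s\omega-\beta s^2\omega^2)\chi_1(y)
+sj\,\chi_2(y).
\end{equation}
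Along a wealth process, write the $\Q$-drift of $e^{M-U}$ as
$\cD\,e^{M-U}\dd t$.

\begin{lemma}\label{lem:drift}
For $|\beta|$ large enough, independently of $A$ and $T$, we have $U_x>0$ and
the following bounds, with $C$ independent of $A$ and $\beta$.
\begin{itemize}
\item[(i)] If $\beta>0$, then $\cD\ge-C|\beta|s^2$ for every admissible
portfolio.
\item[(ii)] If $\beta<0$, then $\cD\le C|\beta|s^2$ for the feedback
\begin{equation}\label{eq:feedback}
p=\eps\,q^\circ(\eps,Y)\in K(Y),\qquad \eps=1/U_x(t,X,Y).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
All $O$-terms below are uniform in $A$ and $\beta$, and we use
\eqref{eq:small} repeatedly. Put $\cR=|\beta|s^2+s^2\Lambda^2$, which is
$O(s\Lambda)$. Differentiation gives
\[
sU_\zeta=1+\beta s\omega+O(s^2)\in[\tfrac12,2],\qquad
\frac1{sU_\zeta}=1-\beta s\omega+O(s\Lambda),\qquad
U_{\zeta\zeta}=O(|\beta|).
\]
With $\eps=1/U_x=j/U_\zeta$, it follows that
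\begin{align*}
\eps&=sj+O(\cR),\qquad \eps=O(s),\\
\eps^2U_{xx}&=\frac{\omega+aj}{U_\zeta}+\frac{U_{\zeta\zeta}}{U_\zeta^2}
=s\omega-\beta s^2\omega^2+asj+O(\cR),\\
U_t&=-\tfrac12vs\zeta+O(\cR),\qquad
\nabla_yU=O(s\Lambda),\qquad \eps\nabla_yU_x=O(s^2),\\
\cL^\hth U&=\tfrac12(s\omega-\beta s^2\omega^2)(v-|\bar p|^2)
+\tfrac12sj(\kappa-a|\bar p|^2).
\end{align*}
Write $p=\eps q$ and $\Delta=q-\bar p$. By \eqref{eq:Z} and It\^o's formula,
\[
\cD=\tfrac12|\Delta+\alpha^\top\nabla_yU|^2+q\cdot\nu-U_t
-\tfrac12\eps^2U_{xx}|q|^2-\eps q\cdot\alpha^\top\nabla_yU_x-\cL^\hth U .
\]
Insert $|q|^2=|\bar p|^2+O(|\Delta|+|\Delta|^2)$. The terms containing
$|\bar p|^2$ cancel, and we obtain
\begin{multline}\label{eq:drift}
\cD=\tfrac12|\Delta|^2+\big(q\cdot\nu-\tfrac12\eps\kappa\big)
+\tfrac12vs(\zeta-\omega)+\tfrac12\beta vs^2\omega^2\\
+O\big(\cR+s\Lambda(|\Delta|+|\Delta|^2)\big).
\end{multline}

Let $\beta>0$. Then $\zeta\ge\omega$. Lemma \ref{lem:curv}(i), Young's
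inequality and $s\Lambda\le\beta^{-2}$ give
\[
\cD\ge\tfrac14|\Delta|^2+(\tfrac12\beta v-C)s^2\omega^2-C\beta s^2 .
\]
Let $\beta<0$ and $q=q^\circ(\eps,Y)$. Then $\zeta\le\omega$ and
$\eps\le C\beta^{-2}\le\eps_0$. Lemma \ref{lem:curv}(ii) gives
\[
\cD\le(C-\tfrac12|\beta|v)s^2\omega^2+C|\beta|s^2 .
\]
Both claims follow for large $|\beta|$.
\end{proof}

\begin{prop}\label{prop:J}
Fix $d,\gamma>0$. There are $C,T_0$ with the following property. Let
$T\ge T_0$, $x_0\in(0,d)$, $A^2=2\log T+2u(x_0)^2$ and
$d\le c\le d+e^{-A^2}$. Then, for all $y_0$,
\[
\big|\log J(0,x_0,y_0)+hT+\sqrt{vT}\,u(x_0)\big|\le CA^2 .
\]
The upper bound on $J$ is achieved by an admissible portfolio with
$|\pi|\le\gamma X$.
\end{prop}

\begin{proof}
Fix $|\beta|$ large and write $u=u(x_0)$. Then $\iota=e^{-u^2}/T$ and
$A\ge|u|+1$. Since $\Phi'\ge e^{-u^2}/C$ on $[u-1,u+1]$, the initial value of
$\zeta$ is $u+O(1/T)$ for either sign of $\beta$. Also
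$1/s(0)=\sqrt{vT}+O(A)$. Hence
\begin{equation}\label{eq:U0}
U(0,x_0,y_0)=\sqrt{vT}\,u+O(A^2),\qquad \int_0^Ts^2\dd t\le CA^2,\qquad
\frac A{s(T)}\le CA^2 .
\end{equation}
The last two terms of \eqref{eq:U} are bounded, by \eqref{eq:small}. We write
$U(t)$ for $U(t,X(t),Y(t))$.

\emph{Lower bound.} Take $\beta>0$ and any admissible portfolio. Let $\tau$
be the hitting time of $x(\infty)$. The function $U$ is bounded below, and it
tends to $+\infty$ as $x\uparrow x(\infty)$. The variable
$\sup_{t\le T}e^{M(t)}$ is $\Q$-integrable. So Lemma \ref{lem:drift}(i),
localization and dominated convergence give
\[
\E^\Q\big[e^{M(T)-U(T)};\ \tau>T\big]\ge e^{-U(0)-CA^2}.
\]
On $\{\tau>T\}$ we have $c-X(T)\ge\iota/C$. We also have $U(T)\ge-CA^2$
there, since $\zeta>-A$ and $\beta G\ge0$. Thus
$((c-X(T))^+)^2\ge e^{-U(T)-CA^2}$ on this event. By \eqref{eq:Z},
$\mathrm d\PP/\mathrm d\Q=e^{M(T)-hT+O(1)}$. The lower bound now follows from
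\eqref{eq:U0}.

\emph{Upper bound.} Take $\beta<0$. Use \eqref{eq:feedback} until the time
$\tau$ at which $\zeta$ reaches $A$, and hold only the bond afterwards. Before
$\tau$ the wealth equation reads
\[
\dd\zeta=\frac{q^\circ}{U_\zeta}\cdot(\theta\dd t+\dd W)
+\frac{(\omega+aj)|q^\circ|^2}{2U_\zeta^2}\dd t .
\]
Its coefficients are bounded and locally Lipschitz in $\zeta$. It therefore
has a strong solution that does not reach $-\infty$, and the portfolio is
admissible. A nonnegative local supermartingale is a supermartingale, so
Lemma \ref{lem:drift}(ii) gives
\[
\E^\Q\big[e^{M(T)-U(T)};\ \tau>T\big]\le e^{-U(0)+CA^2}.
\]
On $\{\tau\le T\}$ the loss is zero, because $x(A)\ge d+\iota/C\ge c$. On
$\{\tau>T\}$ the loss is at most $c^2$, and $U(T)\le CA^2$ since $\zeta\le A$
and $\beta G\le0$. The upper bound follows as before.

Finally, $|F''|\le(A+1)F'$ implies
\[
F'(\zeta)\le(A+1)\big(F(\zeta)-F(-\infty)\big)\le(A+1)S(x).
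\]
Hence $|\pi|\le CsF'(\zeta)\le C\beta^{-2}X$, with $C$ independent of $\beta$.
This is at most $\gamma X$ if $|\beta|$ was chosen large enough.
\end{proof}

\subsection{The Frontier and the Equivalence}

We can now prove the first main result.

\begin{thm}\label{thm:frontier}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and fix $d>0$. There are
$C,T_0$ such that, for $T\ge T_0$, all $y_0$, and all $x_0\in(0,d)$ with
$u(x_0)^2\le T/C$, problem \eqref{eq:MV} is feasible and
\[
\big|\log V_T(x_0,d)+hT+\sqrt{vT}\,u(x_0)\big|\le C\big(\log T+u(x_0)^2\big).
\]
The same holds, with other $C,T_0$, under any additional constraint that is
satisfied whenever $|\pi|\le\gamma X$, for a fixed $\gamma>0$. This includes
the no-borrowing constraint $\sum_i\pi_i\le X$.
\end{thm}

\begin{proof}
If $\E[X(T)]=d$, then $\Var(X(T))\ge\E[((d-X(T))^+)^2]$. So the lower bound
is Proposition \ref{prop:J} with $c=d$.

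For the upper bound, let $c=d+e^{-A^2}$. Take the portfolio $\pi$ of
Proposition \ref{prop:J} and stop it when $X$ reaches $c$. Then
\[
\E[(c-X(T))^2]\le\exp\big(-hT-\sqrt{vT}\,u(x_0)+CA^2\big).
\]
As $h>0$, the right side is at most $(c-d)^2$ when $T$ is large and
$u(x_0)^2/T$ is small. Hence $\E[X(T)]\ge d$. For a suitable
$\lambda\in(0,1]$, the portfolio $\lambda\pi$ has wealth
$\lambda X+(1-\lambda)x_0$ with terminal mean exactly $d$. It satisfies all
the constraints, and its variance is at most $\E[(c-X(T))^2]$.
\end{proof}

\begin{remark}
If $K$ is a cone, then $V_T(x_0,d)=d^2V_T(x_0/d,1)$. The uniformity in $x_0$
therefore also covers targets that grow with $T$, up to a small exponential
rate.
\end{remark}

For a dominating $\vartheta$, consider the complete market with the same
factor, $n$ stocks, volatility $I$, price of risk $\vartheta(Y)$ and no
portfolio constraint. Let $V^\vartheta_T$ be its minimal variance under
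bankruptcy prohibition. This is the problem solved in \cite{BJPZ}.

\begin{thm}\label{thm:equiv}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Fix $0<x_0<d$ and put
$\widehat x_0=d\,S(x_0)$.
\begin{itemize}
\item[(i)] We have $\log V_T(x_0,d)=\log V^\hth_T(\widehat x_0,d)+O(\log T)$.
For some $C$ and all large $T$,
\[
V^\hth_T\Big(\widehat x_0+\frac{C\log T}{\sqrt T},\,d\Big)\le V_T(x_0,d)\le
V^\hth_T\Big(\widehat x_0-\frac{C\log T}{\sqrt T},\,d\Big).
\]
Here $\widehat x_0=x_0$ if $a=0$, and $\widehat x_0<x_0$ if $a>0$.
\item[(ii)] For every dominating $\vartheta\ne\hth$ and every $x\in(0,d)$, the
ratio $V_T^\vartheta(x,d)/V_T(x_0,d)$ tends to zero exponentially fast.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm:frontier} applies to the unconstrained market with price of
risk $\vartheta$. In that market $a=0$ and $\nu=0$, so its exponent is
$h(\vartheta)$. Lemma \ref{lem:entropy} gives (ii).

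For $\vartheta=\hth$, equation \eqref{eq:erg} of that market is the last
equation in \eqref{eq:compl}. So the two markets have the same $h$, $w$,
$\bar p$ and $v$. Since $\Phi^{-1}(\widehat x_0/d)=u(x_0)$ and
$(\Phi^{-1})'\ge\sqrt{2\pi}$, the estimates in (i) follow. The last claim
holds because $S$ is strictly convex for $a>0$.
\end{proof}

The price of risk used by Li and Xu is $\theta^0=\Proj_{\cC(y)}\theta$. It is
dominating, and $|\theta^0(y)|$ is the maximal Sharpe ratio in state $y$. For
a cone $K$, let us say that the market has an \emph{exact equivalent} at
horizon $T$ if there is a probability $\widetilde\Q\sim\PP$, with density
$\widetilde Z$, such that:
\begin{itemize}
\item every admissible wealth process is a $\widetilde\Q$-supermartingale;
\item each payoff $(\gamma-\widetilde Z)^+$, $\gamma>0$, is attained by an
admissible portfolio from the initial wealth
$\E[\widetilde Z(\gamma-\widetilde Z)^+]$.
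\end{itemize}
By \cite{BJPZ}, the efficient payoffs of a complete market are positive
multiples of such puts. So this is the form of equivalence found in \cite{LX}
for deterministic coefficients.

\begin{coro}\label{cor:exact}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Then $\hth=\theta^0$ if and only
if $|\theta^0|$ is constant. If $K$ is a cone and $|\theta^0|$ is not
constant, the market has no exact equivalent at any sufficiently large
horizon.
\end{coro}

\begin{proof}
If $|\theta^0|$ is constant, then $w=0$ solves \eqref{eq:erg}, so
$\hth=\theta^0$. Conversely, let $\hth=\theta^0$. Then $z=\theta^0-\bar p$
lies in the ranges of both $\alpha^\top$ and $\sigma^\top$. Hence $z=0$, $w$
is constant, and \eqref{eq:erg} gives $|\theta^0|^2=2h$.

For the second claim we use the num\'eraire portfolio, in the spirit of
\cite{SST}. Suppose that $\widetilde Z$ exists, and let
$Z^0=\cE(-\int\theta^0\cdot\dd W)$. Since $\theta^0$ is dominating,
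\[
\E[Z^0(T)(\gamma-\widetilde Z)^+]\le\E[\widetilde Z(\gamma-\widetilde Z)^+].
\]
Integration against $2\gamma^{-3}\dd\gamma$ gives
$\E[Z^0(T)/\widetilde Z]\le1$. As $\theta^0\cdot\theta=|\theta^0|^2$, the
process $1/Z^0$ is an admissible wealth process. So
$\E[\widetilde Z/Z^0(T)]\le1$ as well. The two inequalities force
$\widetilde Z=Z^0(T)$. Therefore $V_T(1,2)\le V_T^{\theta^0}(1,2)$, which
contradicts Theorem \ref{thm:equiv}(ii) for large $T$.
\end{proof}

\section{Optimal Portfolio}

Proposition \ref{prop:J} determines $J$ up to a power of $T$, which is too
coarse to identify the optimal control. We now show that the unknown factor
is asymptotically constant near the initial state. Throughout this section
Assumption \ref{as:3} holds, $x_0<d$ and $y_0$ are fixed, and $T$ is large.

The convex function $V_T(x_0,\cdot)$ is finite on $[x_0,d+1]$ and vanishes at
$x_0$. Let $2\lambda$ be a subgradient at $d$. Then
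$0\le2\lambda\le V_T(x_0,d+1)$, so $\lambda$ is exponentially small. Put
$c=d+\lambda$. Every admissible wealth process with terminal mean $d_1$
satisfies
\begin{align*}
\E[(c-X(T))^2]&\ge V_T(x_0,d)+2\lambda(d_1-d)+(c-d_1)^2\\
&=V_T(x_0,d)+\lambda^2+(d_1-d)^2 .
\end{align*}
Hence the efficient portfolio is optimal in \eqref{eq:J} for this $c$. From
now on $J$ refers to this target.

Put $\rho=\sqrt{vT}\,u'(x_0)$ and $R=T^{1/4}$. For $\xi\ge-\rho x_0$ define
\[
f(t,\xi,y)=J(t,x_0+\xi/\rho,y)\,
\exp\big(h(T-t)+\sqrt{vT}\,u(x_0)+w(y)\big).
\]
Apply Proposition \ref{prop:J} at horizon $T-t$ and expand $u$ at $x_0$. This
gives $L=C\log T$ such that
\begin{equation}\label{eq:sand}
|\log f(t,\xi,y)+\xi|\le L\qquad\text{for }t\le2R,\ |\xi|\le10R .
\end{equation}
The rescaled wealth $\xi=\rho(X-x_0)$ satisfies
$\dd\xi=q\cdot(\dd W^\Q-\nu\dd t)$ with $q=\rho p\in\rho K(Y)$. By
\eqref{eq:Z}, $e^Mf(t,\xi,Y)$ is a $\Q$-submartingale, and it is a martingale
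for an optimal portfolio.

Introduce the dual function
\[
\psi(t,l,y)=\min_\xi\big\{\xi+e^lf(t,\xi,y)\big\}-l-1 .
\]
Thus $\psi$ is the constant $\gamma$ when $f=e^{\gamma-\xi}$. A point $\xi$ is
a minimizer exactly when $-e^{-l}\in\partial_\xi f$. We record three
consequences of \eqref{eq:sand} for $t\le2R$, suppressing $(t,y)$.
\begin{itemize}
\item[(F1)] If $|l|\le9R$, then $|\psi(l)|\le L$ and all minimizers lie within
$2L$ of $l$. Indeed, the convex function $\xi-l-1+e^lf(\xi)$ is at most $L$
at $l+L$, exceeds $L$ at $l\pm2L$, and is at least $-L$ between these two
points.
\item[(F2)] If $|\xi|\le8R$, every element of $\partial_\xi f(\xi)$ equals
$-e^{-l}$ for some $l$ with $|l-\xi|\le3L$. This follows from (F1) at
$l=\xi\pm3L$ and the monotonicity of $\partial_\xi f$.
\item[(F3)] Let $|\xi|\le8R$. Then $\log f(\xi)+\xi$ lies between the infimum
$\psi_-$ and the supremum $\psi_+$ of $\psi$ on $[\xi-3L,\xi+3L]$. Indeed,
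$e^lf(\xi)\ge1+\psi(l)+l-\xi$ for all $l$, and the choice $l=\xi-\psi_-$
gives the lower bound. For $l$ as in (F2) equality holds, and $1+x\le e^x$
gives the upper bound.
\end{itemize}

\subsection{A Dual Representation}

Restart the market, $\Q$ and $M$ at time $t$, with $Y(t)=y$ and $M(t)=0$. A
\emph{dual control} is a process $\delta$ such that
$D=\cE(-\int_t^\cdot\delta\cdot\dd W^\Q)$ is the density process of a
probability $\Q^\delta\sim\Q$ with $\E^\delta\int|\delta|^2\dd r<\infty$. Then
$W^\delta=W^\Q+\int\delta\dd r$ is a $\Q^\delta$-Brownian motion. The process
$l(\cdot)=l+M-\log D$ and the rescaled wealth satisfy
\begin{equation}\label{eq:l}
\begin{aligned}
\dd l(r)&=(\bar p+\delta)\cdot\dd W^\delta
-(\bar p\cdot\delta+\tfrac12|\delta|^2)\dd r,\\
\dd\xi(r)&=q\cdot\dd W^\delta-q\cdot(\nu+\delta)\dd r .
\end{aligned}
\end{equation}
Put
\[
g(y,\delta)=\sup_{q\in\rho K(y)}\{-q\cdot(\nu+\delta)\}\in[0,\infty],\qquad
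\Gamma(y,\delta)=\tfrac12|\delta|^2+\bar p\cdot\delta+g(y,\delta).
\]
Testing the supremum with $q=q^\circ(1/\rho,y)$ gives
\begin{equation}\label{eq:Gamma}
\Gamma(y,\delta)\ge\tfrac14|\delta|^2-C/\rho .
\end{equation}
Also $\Gamma(y,0)=0$, by \eqref{eq:compl}.

\begin{lemma}\label{lem:dual}
Let $t\le R$, $t<t_1\le t+R$ and $|l|\le R$.
\begin{itemize}
\item[(i)] For every dual control and every stopping time $\tau\in[t,t_1]$
with $|l(\tau)|\le9R$,
\begin{equation}\label{eq:dual}
\psi(t,l,y)\ge\E^\delta\Big[\psi(\tau,l(\tau),Y(\tau))
-\int_t^\tau\Gamma(Y,\delta)\dd r\Big].
\end{equation}
This remains true in any larger filtration in which $W$ is a Brownian motion.
\item[(ii)] Equality holds for some $(\delta,\tau)$ such that $\delta=0$ after
$\tau$, $|l(\tau)|\le4R$, $|l(\tau)-l|\ge R$ on $\{\tau<t_1\}$, and
\begin{equation}\label{eq:mom}
\E^\delta\int_t^\tau|\delta|^2\dd r\le CL,\qquad
\E^\delta|l(\tau)-l|\le CL\sqrt{1+t_1-t}.
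\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi(t)$ be a minimizer in the definition of $\psi(t,l,y)$. Let
$\xi(\cdot)$ be the optimal rescaled wealth started there; it is bounded. The
martingale property gives
\begin{equation}\label{eq:mart}
\psi(t,l,y)+l+1=\xi(t)+\E^\delta\big[e^{l(\tau)}f(\tau,\xi(\tau),Y(\tau))\big].
\end{equation}
This also holds in a larger filtration in which $W$ is a Brownian motion,
because martingales of the Brownian filtration remain martingales there.

(i) By \eqref{eq:l} and localization,
\begin{equation}\label{eq:two}
\xi(t)\ge\E^\delta\Big[\xi(\tau)-\int_t^\tau g\dd r\Big].
\end{equation}
By the definition of $\psi$,
\begin{equation}\label{eq:three}
\xi(\tau)+e^{l(\tau)}f(\tau,\xi(\tau),Y(\tau))
\ge\psi(\tau,l(\tau),Y(\tau))+l(\tau)+1 .
\end{equation}
Insert both in \eqref{eq:mart} and compute $\E^\delta[l(\tau)]$ from
\eqref{eq:l}. This gives \eqref{eq:dual}.

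(ii) Let $\tau$ be the first time that $|\xi|=3R$, capped at $t_1$. Consider
the convex set of all processes $\widetilde\xi$ that are bounded on
$[t,\tau]$, start from any constant, and are driven by a control
$\widetilde q\in\rho K(Y)$. For small $\eps\ge0$, the process
$\xi^\eps=\xi+\eps(\widetilde\xi-\xi)$ corresponds to an admissible portfolio
up to $\tau$. By the submartingale property and the choice of $\xi(t)$, the
quantity
\[
\xi^\eps(t)+\E^\Q\big[e^{l+M(\tau)}f(\tau,\xi^\eps(\tau),Y(\tau))\big]
\]
is smallest at $\eps=0$. Its right derivative there is nonnegative:
\[
\max_D\Big\{\widetilde\xi(t)-\xi(t)
-\E^\Q\big[D\,(\widetilde\xi(\tau)-\xi(\tau))\big]\Big\}\ge0 .
\]
Here $D$ ranges over the $\mathcal F_\tau$-measurable selections of
$-e^{l+M(\tau)}\partial_\xi f(\tau,\xi(\tau),Y(\tau))$. By (F2), these are
strictly positive and form a weakly compact convex subset of $L^2(\Q)$. The
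expression in braces is affine in each of $D$ and $\widetilde\xi$. By the
minimax theorem \cite{Sio}, a single $D$ makes it nonnegative for all
$\widetilde\xi$.

The choices $\widetilde\xi=\xi\pm1$ give $\E^\Q[D]=1$. Martingale
representation yields $\delta$, vanishing after $\tau$, with
$D=\cE(-\int\delta\cdot\dd W^\Q)(\tau)$. It is a dual control because
$\frac12\E^\delta\int|\delta|^2\dd r=\E^\Q[D\log D]<\infty$. By construction,
$-e^{-l(\tau)}\in\partial_\xi f(\tau,\xi(\tau),Y(\tau))$. So
\eqref{eq:three} is an equality, and $|l(\tau)-\xi(\tau)|\le3L$. This gives
the two pointwise bounds on $l(\tau)$.

We also have
$\E^\delta[\xi(\tau)-\xi(t)]\ge\E^\delta[\widetilde\xi(\tau)-\widetilde\xi(t)]$
for all $\widetilde\xi$. Let $\widetilde q$ be a measurable maximizer of
$-q\cdot(\nu+\delta)$ over $q\in\rho K(Y)$ with $|q|\le N$, switched off when
$|\widetilde\xi|$ reaches $N_1$. Let $N_1\to\infty$ and then $N\to\infty$.
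Monotone convergence gives equality in \eqref{eq:two}, and hence in
\eqref{eq:dual}.

The first bound in \eqref{eq:mom} follows from this equality, (F1) and
\eqref{eq:Gamma}. The second follows from the first and \eqref{eq:l}.
\end{proof}

\subsection{The Turnpike Theorem}

Put $\eps_T=L^2R^{-1/4}$, which tends to zero. The cost $\Gamma$ does not
depend on $l$. We can therefore compare two values of $l$ by reflecting only
the noise that does not move the factor.

\begin{lemma}\label{lem:flat}
If $t\le R$ and $|l|,|\widetilde l|\le R^{1/4}$, then
$|\psi(t,l,y)-\psi(t,\widetilde l,y)|\le C\eps_T$.
\end{lemma}

\begin{proof}
Take $(\delta,\tau)$ from Lemma \ref{lem:dual}(ii) at $(t,l,y)$, with
$t_1=t+R$. Let $\Pi(y)$ be the orthogonal projection onto $\ker\alpha(y)$,
and put
\[
\Delta(r)=\widetilde l-l-2\int_t^r\Pi(\bar p+\delta)\cdot\dd W^\delta,\qquad
I(r)=\int_t^r\Pi\delta\cdot\dd W^\delta .
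\]
Let $\tau_1$ be the first time that $\Delta=0$, $|\Delta|=\sqrt R$ or
$|I|=\sqrt R$, capped at $\tau$. Then
\[
\widetilde W^\delta=W^\delta-2\int_t^{\cdot\wedge\tau_1}\Pi\dd W^\delta
\]
is a $\Q^\delta$-Brownian motion. The local martingale
$\cE(\int\delta\cdot\dd\widetilde W^\delta)=e^{-2I(\cdot\wedge\tau_1)}/D$ is
dominated by a multiple of the $\Q^\delta$-martingale $1/D$. So it is a true
martingale.

By Girsanov's theorem, applied first to $\delta$ and then to the bounded
process $\hth(Y)$, the process
$\widetilde W=\widetilde W^\delta-\int(\delta+\hth)\dd r$ is a Brownian motion
under an equivalent measure. Since $\alpha\Pi=0$, the same process $Y$ solves
\eqref{eq:Y} with $\widetilde W$ in place of $W$. We have thus built a copy
of the market, possibly with a larger filtration. In it $\delta$ is again a
dual control, with the same measure $\Q^\delta$. By \eqref{eq:l}, its dual
state started at $\widetilde l$ equals $l(\tau)+\Delta(\tau_1)$ at time
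$\tau$.

Apply Lemma \ref{lem:dual}(i) in the copy, and subtract the result from the
equality in (ii). The costs cancel, and (F1) gives
\begin{equation}\label{eq:couple}
\psi(t,l,y)-\psi(t,\widetilde l,y)\le2L\,\Q^\delta(\Delta(\tau_1)\ne0).
\end{equation}

There are four ways to have $\Delta(\tau_1)\ne0$. Up to $\tau_1$, the process
$|\Delta|$ is a bounded martingale with initial value at most $2R^{1/4}$.
Together with \eqref{eq:mom}, this bounds three of them:
\[
\Q^\delta\big(|\Delta(\tau_1)|=\sqrt R\big)\le\frac2{R^{1/4}},\quad
\Q^\delta\big(|I(\tau_1)|=\sqrt R\big)\le\frac{CL}R,\quad
\Q^\delta(\tau<t_1)\le\frac{CL}{\sqrt R}.
\]
The fourth is $\tau_1=t_1$. We have
$\E^\delta[\Delta(\tau_1)^2]\le\sqrt R\,\E^\delta|\Delta(\tau_1)|\le2R^{3/4}$.
With \eqref{eq:mom}, this yields
$\E^\delta\int_t^{\tau_1}|\Pi\bar p|^2\dd r\le CR^{3/4}$. By Assumption
\ref{as:3}, $\Pi\bar p\ne0$ wherever $\bar p\ne0$. Hence
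$v_1=\int|\Pi\bar p|^2\dd\mu>0$. Solve $\cL^\hth\chi=v_1-|\Pi\bar p|^2$ and
apply It\^o's formula to $\chi(Y)$ under $\Q^\delta$:
\[
v_1\E^\delta[\tau_1-t]\le
C+\E^\delta\int_t^{\tau_1}\big(|\Pi\bar p|^2+C|\delta|\big)\dd r
\le C\big(R^{3/4}+\sqrt{RL}\big).
\]
Thus $\Q^\delta(\tau_1=t_1)\le CR^{-1/4}$, and the right side of
\eqref{eq:couple} is at most $C\eps_T$. Exchanging $l$ and $\widetilde l$
finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ratio}
For fixed $t_0$ and $N$, as $T\to\infty$,
\[
\frac{f(t,\xi,y)}{f(0,0,y_0)}\to e^{-\xi},\qquad
\frac{f_\xi(t,\xi,y)}{f(0,0,y_0)}\to-e^{-\xi},
\]
uniformly for $t\le t_0$, $|\xi|\le N$ and $y\in\overline\cO$. Here $f_\xi$ is
either one-sided derivative.
\end{lemma}

\begin{proof}
Write $\psi_t(y)=\psi(t,0,y)$. We claim that, for $t<t_1\le\min(t+1,R)$,
\begin{equation}\label{eq:step}
\E^\Q[\psi_{t_1}(Y(t_1))]-C\eps_T\le\psi_t(y)\le
\tfrac12\log\E^\Q\big[e^{2\psi_{t_1}(Y(t_1))}\big]+C\eps_T .
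\end{equation}
For the left inequality, use Lemma \ref{lem:dual}(i) with $\delta=0$. Stop at
$t_1$ or when $|M|$ reaches $R^{1/4}$. The latter has probability at most
$CR^{-1/2}$, so Lemma \ref{lem:flat} and (F1) give the bound.

For the right inequality, use Lemma \ref{lem:dual}(ii). By \eqref{eq:mom},
the event $\{|l(\tau)|>R^{1/4}\}$ has probability at most $CLR^{-1/4}$, and
it contains $\{\tau<t_1\}$. So Lemma \ref{lem:flat}, (F1) and
\eqref{eq:Gamma} give
\[
\psi_t(y)\le\E^\delta\Big[\psi_{t_1}(Y(t_1))
-\tfrac14\int|\delta|^2\dd r\Big]+C\eps_T .
\]
The relative entropy of $\Q^\delta$ with respect to $\Q$ is
$\frac12\E^\delta\int|\delta|^2\dd r$. Jensen's inequality now gives
\eqref{eq:step}.

Take $t_1=t+1$. Let $\varphi=\psi_{t+1}-\min\psi_{t+1}$ and
$\Theta=\max\varphi$. The law of $Y(t+1)$ dominates a fixed multiple of
normalized Lebesgue measure on $\cO$. If the Lebesgue average of $\varphi$ is
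at least $\Theta/2$, then $\E^\Q[\varphi(Y(t+1))]\ge\Theta/C$ for all $y$.
Otherwise $\varphi\le3\Theta/4$ on at least a third of $\cO$, and then
\[
\tfrac12\log\E^\Q\big[e^{2\varphi(Y(t+1))}\big]\le\Theta-\min(\Theta,1)/C
\quad\text{for all }y.
\]
In both cases \eqref{eq:step} gives
\[
\osc\psi_t\le\osc\psi_{t+1}-\min(\osc\psi_{t+1},1)/C+C\eps_T .
\]
The oscillation never exceeds $2L$. So $O(\log T)$ backward steps reduce it
to $C\eps_T$, and $\osc\psi_t\le C\eps_T$ for all $t\le R/2$.

By \eqref{eq:step} and Lemma \ref{lem:flat}, we now have
$\psi(t,l,y)=\psi_0(y_0)+O(\eps_T)$ for $t\le t_0$ and $|l|\le R^{1/4}$. The
first limit follows from (F3). The second follows from the first by convexity
in $\xi$.
\end{proof}

This leads to the second main result.

\begin{thm}\label{thm:turnpike}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and fix $0<x_0<d$. Let $\pi^T$ be
the efficient portfolio for horizon $T$, and $X^T$ its wealth. For every
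$t_0>0$, as $T\to\infty$,
\[
\int_0^{t_0}\bigg|\sqrt T\,\pi^T(t)
-\frac{\Phi'(u(x_0))}{\sqrt v\,S'(x_0)}\,\bar\pi(Y(t))\bigg|^2\dd t\to0
\]
and
\[
\sup_{t\le t_0}\bigg|\frac{J_x(t,X^T(t),Y(t))}{J_x(0,x_0,y_0)}-Z(t)\bigg|\to0
\]
in $\PP$-probability, where $J_x$ is either one-sided derivative. Neither the
fund $\bar\pi$ nor the state price density $Z=\cE(-\int\hth(Y)\cdot\dd W)$
depends on $x_0$ or $d$.
\end{thm}

\begin{proof}
Let $\xi=\rho(X^T-x_0)$, $q=\rho\sigma^\top\pi^T$ and $\Delta=\xi-M$. Then
\[
\dd\Delta=(q-\bar p)\cdot\dd W^\Q-q\cdot\nu\dd t,\qquad q\cdot\nu\ge0 .
\]
Let $\tau$ be the first time that $|\Delta|=1$ or $|M|=N$, capped at $t_0$.
Since $e^Mf$ is a martingale, Lemma \ref{lem:ratio} gives
$\E^\Q[e^{-\Delta(\tau)}]\to1$. By It\^o's formula,
\[
\E^\Q[e^{-\Delta(\tau)}]-1\ge
e^{-1}\,\E^\Q\int_0^\tau\big(\tfrac12|q-\bar p|^2+q\cdot\nu\big)\dd t .
\]
So the expectation on the right tends to zero, and
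$\sup_{t\le\tau}|\Delta(t)|\to0$ in probability. Letting $N\to\infty$, we get
\[
\int_0^{t_0}|q-\bar p|^2\dd t\to0,\qquad \sup_{t\le t_0}|\xi(t)-M(t)|\to0
\]
in $\Q$-probability. On $\mathcal F_{t_0}$ the measure $\Q$ is equivalent to
$\PP$ and does not depend on $T$. So both limits also hold under $\PP$.

The first assertion follows because $u'=S'/\Phi'(u)$. The ratio in the second
assertion equals
\[
\frac{f_\xi(t,\xi(t),Y(t))}{f_\xi(0,0,y_0)}\;e^{ht-w(Y(t))+w(y_0)} .
\]
By Lemma \ref{lem:ratio} and \eqref{eq:Z}, it converges to $Z(t)$ uniformly on
$[0,t_0]$, in probability.
\end{proof}

\section{Special Models}

\subsection{Constant Coefficients with a Non-conic Constraint}

For constant coefficients, $w=0$, $\hth=\bar p=\theta^0$ and
$v=2h=|\theta^0|^2$. The fictitious market is the one of \cite{LX} for the
tangent cone. If $K$ is a polyhedron, then $a=0$. So positive position limits
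change the minimal variance by at most a power of $T$.

A curved constraint has a larger effect. Let $m=n=2$, $\sigma=I$,
$B=(B_1,-B_2)^\top$ with $B_1,B_2>0$, and
\[
K=\{\pi:\ \pi_2\ge\tfrac12\gamma\pi_1^2\},\qquad\gamma>0 .
\]
Then $\bar\pi=(B_1,0)^\top$, $\nu=(0,B_2)^\top$ and $a=\gamma B_2$. For
$a=1$, $x_0=1$ and $d=2$, we get $\widehat x_0=2/(e+1)\approx0.54$. The
efficient positions on bounded time intervals tend to zero. Yet replacing $K$
by its tangent cone would let the investor reach the same variance,
asymptotically, with about $46\%$ less capital.

\subsection{A Factor Independent of the Stock Noise}

Suppose that $\sigma\alpha^\top=0$. Then Assumption \ref{as:3} holds,
$\bar p=\theta^0$, and \eqref{eq:erg} is linear in $\varphi=e^{-w}$:
\[
-\cL\varphi+\tfrac12|\theta^0|^2\varphi=h\varphi,\qquad
\hth=\theta^0-\alpha^\top\nabla\log\varphi .
\]
So $h$ is a principal Neumann eigenvalue. If $Y$ is a reflected standard
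Brownian motion and $\int\varphi^2\dd y=1$, then $\mu=\varphi^2\dd y$ and
\[
v=\int|\theta^0|^2\varphi^2\dd y=2h-\int|\nabla\varphi|^2\dd y .
\]
Thus $v<2h$ unless $|\theta^0|$ is constant, whereas $v=2h$ in every market
with constant coefficients.

\section{Conclusion}

For the factor markets and convex constraints considered here, the
equivalence of Li and Xu holds at long horizons, with the minimal entropy
price of risk and a curvature adjustment to initial wealth. Under imperfect
correlation, the efficient portfolio and its shadow prices converge as well,
although exact equivalence can fail at every large horizon. Our results are
asymptotic, and they do not identify the power of $T$ in the minimal
variance. We have not treated unbounded factors, or the turnpike theorem
under perfect correlation or wealth-dependent constraints.

\end{document}
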